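# The Duality Gap at Which the Central Path of a Rotation-Symmetric Random Linear Program Reaches the Safety Region

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the last phase of an interior-point method (IPM) on the linear program

$$\text{maximize } v^Tx \ \text{ subject to } \ a_1^Tx\le 1,\dots,a_m^Tx\le 1, \qquad v,x,a_1,\dots,a_m\in\mathbb R^n. \tag{P}$$

Its feasible region is $X$, its slacks are $s_j(x)=1-a_j^Tx$, and we normalize $\|v\|=1$. The data follow Borgwardt's *Rotation-Symmetry-Model* (RSM):

*The vectors $a_1,\dots,a_m$ are independent, with a common rotation-invariant distribution on $\mathbb R^n\setminus\{0\}$. The vector $v$ is uniform on the unit sphere and independent of them.*

In *uni-RSM* the $a_j$ are uniform on the unit sphere as well. Problem (P) is almost surely nondegenerate. When it is bounded, let $x_{opt}$ and $x_{II}$ be its best and second best vertices, and put

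$$z=v^Tx_{opt},\qquad U=z-v^Tx_{II},$$

with $U=\infty$ if there is only one vertex. Huhn and Borgwardt [8] call $U$ the *safety gap* and $\{x\in X\mid z-v^Tx<U\}$ the *safety region*. From any interior point of this region their vertex-finding procedure returns $x_{opt}$.

Suppose that each iteration multiplies the duality gap by $1-1/R(m)$. For uni-RSM, $n$ fixed and $m\to\infty$, it is shown in [8] that $R(m)\,O(\ln m)$ iterations from a suitable starting point suffice on average. Phase I is treated in [9]. In other stochastic models, the termination analyses of Ye [17], of Anstreicher, Ji, Potra and Ye [1], and of Spielman and Teng [14] also contain the logarithm of the number of restrictions. The logarithm is unavoidable if one waits until the duality gap is below $U$, because in uni-RSM $U$ has order $m^{-2/(n-1)}$ (Lemma 8).

But the iterates may be in the safety region long before the duality gap certifies this. So we ask:

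*How large is the duality gap when the central path enters the safety region?*

The central path consists of the minimizers $x(\mu)$ of $\mu\phi(x)-v^Tx$, where $\phi=-\sum_j\ln s_j$. The dual variables at $x(\mu)$ are $\mu/s_j$, and the duality gap is $m\mu$. The true error

$$\Delta(\mu)=z-v^Tx(\mu)$$

is increasing in $\mu$. We obtain three results.

**The gap need not tend to zero.** Take any RSM distribution, $n\ge4$ and $m\ge 2n$, and condition on boundedness of (P). With probability at least $1-1/T$, the path is in the safety region once the relative duality gap $m\mu/z$ is below $(nT)^{-C}$, where $C$ is an absolute constant (Theorem 7). Hence a method that stays close to the path and starts with bounded relative gap needs $R(m)\,O(\ln n)$ iterations on average (Theorem 14).

**In uni-RSM the critical gap is $n-3$.** Let $n\ge4$ be fixed and $m\to\infty$. At a fixed gap above $n-3$, the probability of being in the safety region tends to zero. At a fixed gap below $n-3$ it stays bounded away from zero. In that range the central point agrees asymptotically with the Euclidean projection onto $X$ of a multiple of $v$. For $n=3$ the critical gap is $2/\ln m$, so the first result fails in dimension three (Theorem 10 and Corollary 12).

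**Identification of the optimal basis has an explicit limit law.** In the same regime, the probability that the small slacks at duality gap $\gamma$ are exactly those of the optimal basis tends to

$$E\Big[\Big(1-\frac{\gamma S}{n-3}\Big)_+^{\,n-1}\Big].$$

Here $S$ is the sum of the positive barycentric coordinates of the circumcentre of a certain random simplex (Theorem 11). For $n\ge6$ this is the limiting success probability of Ye's partition rule [16].

These results concern the precision to which the logarithmic barrier path must be followed. The rate $R(m)$ is a separate matter, and it can be improved by changing the barrier [10]. Our negative statements do not exclude a lucky success of a rounding procedure outside the safety region.

Some related facts are known. Bürgisser, Cucker and Lotz [4] bound the expected logarithm of a condition number for conic feasibility independently of $m$. Their quantity does not measure the separation of vertices. The finiteness of a critical gap has the same origin as the singular parts of Burg entropy maximizers studied by Borwein and Lewis [3]. Ghosh and Chaudhuri [6] analyse a related concentration of empirical likelihood weights on one observation, for a scalar constraint and unbounded data. That the projection of a large multiple of $v$ solves (P) is due to Mangasarian [11].

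Section 2 gives a deterministic criterion, and Section 3 supplies the stochastic estimates for it. Section 4 treats arbitrary distributions and Section 5 the sphere. Iteration counts follow in Section 6.

## 2 A Termination Criterion for the Central Path

Let (P) be bounded and nondegenerate, with optimal basis $B$ and remaining indices $N$. Then $v=\sum_{i\in B}y_ia_i$ with $y_i>0$ and $\sum_i y_i=z$. Define vectors $h_i$ by $a_k^Th_i=\delta_{ik}/y_i$ for $i,k\in B$. They satisfy

$$v^Th_i=1,\qquad x_{opt}-x=\sum_{i\in B}y_is_i(x)\,h_i,\qquad z-v^Tx=\sum_{i\in B}y_is_i(x). \tag{1}$$

The edges at $x_{opt}$ have directions $-h_i$. Write $\bar s_j=s_j(x_{opt})$. Since $x_{II}$ is adjacent to $x_{opt}$,

$$\frac1U=\max_{i\in B,\ j\in N}\frac{(-a_j^Th_i)_+}{\bar s_j}. \tag{2}$$

Finally, put

$$g=\sum_{j\in N}\frac{a_j}{\bar s_j},\qquad G=\max_{i\in B}g^Th_i .$$

**Lemma 1:** *If $\mu G<1$, then $\Delta(\mu)\le n\mu/(1-\mu G)$.*

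*Proof.* Let $x=x(\mu)$ and $s_j=s_j(x)$. Multiply $v/\mu=\sum_j a_j/s_j$ by $x_{opt}-x$. Each basic index contributes $1$. An index $j\in N$ contributes $(s_j-\bar s_j)/s_j\le(s_j-\bar s_j)/\bar s_j$. By (1),

$$\Delta(\mu)/\mu\le n+g^T(x_{opt}-x)\le n+G\,\Delta(\mu).\qquad\square$$

The basic vectors form a simplex in the hyperplane $\{a\mid a^Tx_{opt}=1\}$. We use the barycentric coordinates $\lambda$ and $\kappa$ of two points in this hyperplane:

$$w=\frac vz=\sum_{i\in B}\lambda_ia_i,\qquad p=\frac{x_{opt}}{\|x_{opt}\|^2}=\sum_{i\in B}\kappa_ia_i .$$

Thus $\lambda_i=y_i/z>0$ and

$$z\,p^Th_i=\kappa_i/\lambda_i. \tag{3}$$

For $\theta>0$ let $q(\theta)$ be the Euclidean projection of $v/\theta$ onto $X$. It minimizes $\frac\theta2\|x\|^2-v^Tx$ over $X$. We need the threshold in Mangasarian's theorem in the following form.

**Lemma 2:** *We have $q(\theta)=x_{opt}$ if and only if $\theta\le\Theta_m$, where*

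$$\Theta_m=\frac1{\max_i x_{opt}^Th_i}=\frac z{\|x_{opt}\|^2}\ \min_{\kappa_i>0}\frac{\lambda_i}{\kappa_i}.$$

*Proof.* The equality holds exactly when $v-\theta x_{opt}$ lies in the cone of the basic vectors. This means $(v-\theta x_{opt})^Th_i\ge0$ for all $i\in B$. Now use (3). $\square$

## 3 Estimates from Stochastic Geometry

In this section the RSM distribution is arbitrary, $n\ge3$ and $m\ge2n$. In Sections 3 and 4, $c$ and $C$ denote positive absolute constants whose values may change.

Let $\mathcal B$ be the event that (P) is bounded. By Wendel's formula [15], $X$ is bounded with probability $1-2^{1-m}\sum_{k<n}\binom{m-1}k$. Hence $P(\mathcal B)\ge\frac12$, and $P(\mathcal B)\to1$ for $n$ fixed and $m\to\infty$. Statements about $x_{opt}$ are conditional on $\mathcal B$. By exchangeability we may condition on $B=\{1,\dots,n\}$ instead.

Let $\nu\le\frac12$ be the probability, given $x_{opt}$, that an independent new restriction is violated at $x_{opt}$. The next lemma collects two standard tools, the sampling lemma (see [5]) and a Blaschke–Petkantschin formula (see [12]).

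**Lemma 3:**

*a) Given $v$, $B$ and the basic vectors, the $a_j$ with $j\in N$ are independent. Each has the original law conditioned on $a_j^Tx_{opt}<1$. Moreover $E[\nu\mid\mathcal B]\le 2n/m$.*

*b) For $i\in B$ write $a_i=p+\sigma_ie_i$, where $\sigma_i>0$ and $e_i$ is a unit vector in $p^\perp$. Condition on $B$, $x_{opt}$ and the $\sigma_i$. With respect to the uniform measures on the spheres and on the standard simplex, $((e_i)_{i\in B},\lambda)$ has a density proportional to*

$$\operatorname{vol}_{n-1}\big(\operatorname{conv}(a_i:i\in B)\big)^2\ \Big\|\sum_i\lambda_ia_i\Big\|^{-n}.$$

*Proof.* a) A basis is optimal exactly when $v$ lies in its cone and its basic solution satisfies the other restrictions. This gives the first assertion.

Now delete restriction $j$. Let $\mathcal B_j$, $x^{(j)}$ and $\nu_j$ be the boundedness event, the optimum and the violation probability of the reduced problem. Without conditioning,

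$$E[\nu;\ \mathcal B,\ j\in N]=E[\nu_j(1-\nu_j);\ \mathcal B_j]\le P(\mathcal B_j,\ a_j^Tx^{(j)}>1)\le P(\mathcal B,\ j\in B).$$

Summation over $j$ gives $(m-n)E[\nu;\mathcal B]\le nP(\mathcal B)$.

b) Fix the norms of $a_1,\dots,a_n$. The system $a_i^Tx=1$, $i\le n$, has Jacobian $J=|\det(a_1,\dots,a_n)|$. By the coarea formula, the density of $(e_i)$ given its solution $x$ is proportional to $J$. Feasibility for the other restrictions contributes a factor that depends only on $x$. The radial projection $\lambda\mapsto v=w/\|w\|$ has Jacobian proportional to $J\|w\|^{-n}$. Finally, $J$ is $(n-1)!\,\|p\|$ times the volume of the simplex. $\square$

For the next estimate we use Borgwardt's theorem [2]. For every RSM distribution and all $m\ge n$, the expected number of vertices of $X$ that are optimal for some objective in an independent uniformly random two-dimensional subspace is at most $Cn^2m^{1/(n-1)}$. These are the shadow vertices.

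**Lemma 4:** *For $H\ge2$,*

$$P\big(\max_i\|h_i\|\ge H\ \big|\ \mathcal B\big)\le Cn^{5/2}m^{1/(n-1)}/H.$$

*Proof.* Take a uniform unit vector $u\perp v$ and put $v_t=v\cos t+u\sin t$. If $\|h_i\|\ge H$, the part of $h_i$ orthogonal to $v$ has length at least $H/2$. So $u^Th_i<-H/(4\sqrt n)$ with conditional probability at least $c$.

In that case $v_{t_0}^Th_i<0$ for $t_0=\arctan(4\sqrt n/H)$, and $x_{opt}$ is not optimal for $v_{t_0}$. The arc from $v$ to $v_{t_0}$ then contains an endpoint of the optimality arc of a shadow vertex.

Given $X$ and the plane, $v$ is uniform on a circle. The last event therefore has probability at most $t_0/\pi$ times the expected number of shadow vertices. Divide by $c\,P(\mathcal B)$. $\square$

The vectors $h_i$ can be long. Their components in the direction of $x_{opt}$, given by (3), satisfy a bound that involves neither $m$ nor the distribution.

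**Lemma 5:** *For $n\ge4$, $i\in B$ and $0<\delta\le1$,*

$$P\big(|\kappa_i|/\lambda_i\ge 64n^2\delta^{-3}\ \big|\ B\big)\le n\delta+6\delta^2 .$$

*Proof.* **Step 1.** Given all $a_j$ and $B$, we may generate $v$ by normalizing a uniform point of the set $W$, the intersection of the basic cone with the unit ball. The set $W$ contains $\delta a_i/\|a_i\|+(1-\delta)W$, and normalization increases all cone coordinates. Hence

$$\frac{\lambda_i\|a_i\|}{\|w\|}=y_i\|a_i\|\ge\delta \tag{4}$$

with probability at least $(1-\delta)^n\ge1-n\delta$.

**Step 2.** Choose a unit vector $f\in p^\perp$ and $D\ge0$ with $f^Ta_k=D$ for all $k\in B\setminus\{i\}$. Write $\sigma=\sigma_i$ and $f^Te_i=\sin\alpha$ with $|\alpha|\le\pi/2$, and put $H(\alpha)=D-\sigma\sin\alpha$. Evaluating the affine function $a\mapsto D-f^Ta$ at $p$ and at $w$ gives

$$D=\kappa_iH,\qquad D-f^Tw=\lambda_iH .$$

So $|\kappa_i|/\lambda_i=D/(\lambda_i|H|)$, and we may assume $D>0$.

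In Lemma 3b) condition further on $\lambda$, on the $e_k$ with $k\ne i$, and on the direction of $e_i-f\sin\alpha$. The remaining variable $\alpha$ has density

$$\rho(\alpha)=\text{const}\cdot\cos^{n-3}\alpha\ \,H(\alpha)^2\,\|w(\alpha)\|^{-n}.$$

Put $\delta_1=\delta^3/(64n^2)$. Let $I$ be the set of $\alpha$ for which both (4) and $\lambda_i|H(\alpha)|\le\delta_1D$ hold. It remains to show that $\int_I\rho\le6\delta^2$. We do this by finding a translation of $I$ that increases the density.

**Step 3.** Let $\alpha\in I$. Then $f^Tw\ge D/2$, so $\|w\|^2\ge\|p\|^2+D^2/4$.

If $\sigma\le D/2$, then $H\ge D/2$, $\lambda_i\le2\delta_1$ and $\|a_i\|\le\|w\|$. This contradicts (4). Thus $\sigma>D/2$, and (4) gives

$$r:=\lambda_i\sigma\ \ge\ \delta\,\frac{\sigma\sqrt{\|p\|^2+D^2/4}}{\sqrt{\|p\|^2+\sigma^2}}\ \ge\ \frac{\delta D}2 .$$

Put $t=\delta D/(2nr)\le1/n$. This number does not depend on $\alpha$. We have

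$$|\sin\alpha-D/\sigma|\le\delta_1D/r\le t/2,$$

and in particular $\alpha\ge-t$. Now replace $\alpha$ by $\alpha-t$ and compare the three factors of $\rho$.

- Since $|\alpha-t|\le\max(|\alpha|,2/n)$, the cosine factor is divided by at most $2$.
- The point $w$ moves by at most $rt\le\|w\|/n$. So $\|w\|^{-n}$ is divided by at most $3$.
- The quantity $\lambda_iH$ increases by $r(\sin\alpha-\sin(\alpha-t))$. If $D/\sigma\le\frac12$, the cosine is at least $\frac12$ on $[\alpha-t,\alpha]$, and the increase is at least $rt/2=\delta D/(4n)$. If $D/\sigma>\frac12$, then $t\ge\delta/(4n)$, and the increase is at least $r(1-\cos t)\ge rt^2/4\ge\delta^2D/(32n^2)$.

In both cases

$$\lambda_iH(\alpha-t)\ge\frac{\delta^2D}{64n^2}\ge\frac{\lambda_i|H(\alpha)|}\delta .$$

Therefore $\rho(\alpha)\le6\delta^2\rho(\alpha-t)$ on $I$. Integration finishes the proof. $\square$

The last estimate concerns a single nonbasic restriction. It is here that $n\ge4$ is essential.

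**Lemma 6:** *Let $a$ be rotation-invariant in $\mathbb R^n\setminus\{0\}$, $n\ge4$. Let $f\perp x$ and $\|f\|=\|x\|>0$. Put $s=1-a^Tx$ and $\nu=P(s<0)$. For $M\ge1$,*

$$P(s>0,\ 1/s>M)\le C\big(M^{-3/2}+\nu^{1/3}M^{-1}\big),$$

$$P(s>0,\ |a^Tf|/s>M)\le C\big(M^{-3}+\nu^{2/3}M^{-1}\big).$$

*Proof.* Project $a$ onto a four-dimensional subspace containing $x$ and $f$. The projected law is a mixture of uniform laws on spheres, and both right-hand sides are concave in $\nu$. So we may assume that $a$ is uniform on a sphere of radius $r/\|x\|$ in $\mathbb R^4$.

The angle $\varphi$ between $a$ and $x$ has density $\frac2\pi\sin^2\varphi$. Put $\psi=\arccos(1/r)$ if $r>1$, and $\psi=0$ otherwise. Then $\nu\ge c\psi^3$. On $\{s>0\}$ we have $\varphi\ge\psi$ and

$$s\ge r(\cos\psi-\cos\varphi)=2r\sin\tfrac{\varphi+\psi}2\sin\tfrac{\varphi-\psi}2\ge cr(\varphi^2-\psi^2). \tag{5}$$

For the first bound we may assume $M\ge2$. The event is then empty unless $r>\frac12$, and it implies $\psi^2\le\varphi^2\le\psi^2+C/M$. Its probability is at most $C(\psi/M+M^{-3/2})$.

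For the second bound use $2\sin\frac{\varphi+\psi}2\cos\frac{\varphi-\psi}2=\sin\varphi+\sin\psi\ge\sin\varphi$. With (5) this gives

$$s\ge r\sin\varphi\,\tan\tfrac{\varphi-\psi}2\ge|a^Tf|\,\tfrac{\varphi-\psi}2 .$$

The event thus implies $\psi\le\varphi\le\psi+2/M$, which has probability at most $C(\psi^2/M+M^{-3})$. $\square$

## 4 The Size of the Final Duality Gap for Arbitrary Distributions

**Theorem 7:** *There is an absolute constant $C$ with the following property. Take any RSM distribution, $n\ge4$, $m\ge2n$ and $T\ge1$. Conditionally on boundedness of (P), with probability at least $1-1/T$,*

$$\Delta(\mu)\le2n\mu<U/2\qquad\text{for all $\mu>0$ with }\ m\mu\le(nT)^{-C}z .$$

*Proof.* Call a nonnegative random variable $Y$ *tame* if $P(Y>(nT)^C\mid\mathcal B)\le1/T$ for all $T\ge1$, with an absolute $C$. Sums and products of two tame variables are tame. So is the maximum of $n$ variables that are tame with a common constant. Put

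$$Z=\frac zm\Big(G_++\frac nU\Big).$$

By Lemma 1,

$$4Z\,m\mu<z\quad\Longrightarrow\quad\Delta(\mu)\le2n\mu<U/2. \tag{6}$$

It therefore suffices to show that $Z$ is tame.

By (3) and $z\le\|x_{opt}\|$ we can write

$$zh_i=\frac{\kappa_i}{\lambda_i}\,x_{opt}+c_if_i,\qquad f_i\perp x_{opt},\quad\|f_i\|=\|x_{opt}\|,\quad0\le c_i\le\|h_i\| .$$

Let $\xi_{ij}=a_j^Tf_i/\bar s_j$. Since $a_j^Tx_{opt}=1-\bar s_j$, the number $z|g^Th_i|$ and all the numbers $z|a_j^Th_i|/\bar s_j$ are at most

$$\frac{|\kappa_i|}{\lambda_i}\Big(m+\sum_{j\in N}\frac1{\bar s_j}\Big)+\|h_i\|\Big(\Big|\sum_{j\in N}\xi_{ij}\Big|+\max_{j\in N}|\xi_{ij}|\Big).$$

By Lemmas 5 and 4, the variables $|\kappa_i|/\lambda_i$ and $m^{-1/2}\|h_i\|$ are tame. In view of (2), it remains to prove tameness of

$$\frac1m\sum_{j\in N}\frac1{\bar s_j}\qquad\text{and}\qquad\frac1{\sqrt m}\Big(\Big|\sum_{j\in N}\xi_{ij}\Big|+\max_{j\in N}|\xi_{ij}|\Big). \tag{7}$$

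Put $L=2nT$. By Lemma 3a), $\nu\le L/m$ except with probability $1/T$. Condition on $v$ and on basic vectors with this property. The nonbasic vectors are now independent. Lemma 6 applies to them with a doubled constant, because $\nu\le\frac12$.

Let $M_1=Lm$. The probability that some $1/\bar s_j$ exceeds $M_1$ is at most $Cm/M_1=C/L$. Using $\ln M_1\le3M_1^{1/3}$, we also get

$$E\min(1/\bar s_j,M_1)\le C(1+\nu^{1/3}\ln M_1)\le CL .$$

By Markov's inequality, the first variable in (7) is at most $TL$ except with probability $C/T$.

Let $M_2=L^2m^{1/3}$. The probability that some $|\xi_{ij}|$, $j\in N$, exceeds $M_2$ is at most $Cm(M_2^{-3}+\nu^{2/3}/M_2)\le C/L$. Moreover

$$E\min(\xi_{ij}^2,M_2^2)\le C(1+\nu^{2/3}M_2)\le CL^3 .$$

Reflection in $f_i^\perp$ shows that each $\xi_{ij}$ is symmetric. Apply Chebyshev's inequality to the truncated variables. The second variable in (7) is then at most $\sqrt{TL^3}+L^2$ except with probability $C/T$. Replacing $T$ by a constant multiple gives tameness. $\square$

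## 5 The Critical Duality Gap on the Unit Sphere

We now work in uni-RSM with $n\ge3$ fixed and $m\to\infty$. Constants may depend on $n$. The symbols $O_P$ and $o_P$ refer to boundedness and convergence in probability. We write $Y\asymp_PY'$ if both $Y/Y'$ and $Y'/Y$ are $O_P(1)$. Put

$$\varepsilon=m^{-1/(n-1)},\qquad\gamma_c=\begin{cases}n-3,&n\ge4,\\ 2/\ln m,&n=3,\end{cases}\qquad\Lambda=\frac{m\varepsilon^2}{\gamma_c}.$$

In both cases $\Lambda\to\infty$. We consider the central point with duality gap $\theta\gamma_c$, where $\theta>0$ is fixed. Thus

$$\mu=\theta\gamma_c/m=\theta\varepsilon^2/\Lambda .$$

To describe the limit law, take unit vectors $e_1,\dots,e_n\in\mathbb R^{n-1}$ with joint density proportional to the squared volume of their convex hull. Let $\kappa^*$ be the barycentric coordinates of the origin with respect to them. Define

$$S=\sum_i(\kappa_i^*)_+\ge1,\qquad\Psi(\theta)=E\big[(1-\theta S)_+^{\,n-1}\big].$$

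The function $\Psi$ is continuous, with $\Psi(0)=1$ and $\Psi(\theta)=0$ for $\theta\ge1$. It is positive for $\theta<1$, because the simplex contains the origin with positive probability.

**Lemma 8:**

*a) $0\le z-1=O_P(\varepsilon^2)$, $\ \|x_{opt}-v\|=O_P(\varepsilon)$, and $\|h_i\|\asymp_P1/\varepsilon$ for $i\in B$.*

*b) $\max_{j\in N}1/\bar s_j$ and $\max_{i\in B,\,j\in N}|a_j^Th_i|/\bar s_j$ are $O_P(\varepsilon^{-2})$. Moreover $U\asymp_P\varepsilon^2$.*

*c) $\max_i1/y_i=O_P(1)$, and $\Theta_m$ converges in law to a variable $\Theta$ with $P(\Theta>\theta)=\Psi(\theta)$.*

*Proof.* a) Write $\|x_{opt}\|=1/\cos\psi$. Then $\nu$ is the measure of a cap of angular radius $\psi$, so $\psi=O_P(\varepsilon)$ by Lemma 3a). The closed cap contains the basic vectors, and hence $v$. Since $v\in X$, we have $1\le z\le\|x_{opt}\|$. This gives the first two assertions.

For $k\in B\setminus\{i\}$ we have $1=(v-a_k)^Th_i\le2\psi\|h_i\|$. Together with Lemma 4 this gives $\|h_i\|\asymp_P1/\varepsilon$ and $\psi\asymp_P\varepsilon$.

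b) Let $\varphi_j>\psi$ be the angle between $a_j$ and $x_{opt}$, for $j\in N$. For $\delta\le1$, the conditional probability that some $\varphi_j$ is below $(1+\delta)\psi$ is $O(\delta m\psi^{n-1})$. By (5), therefore, $\max_j\varphi_j^2/\bar s_j=O_P(1)$. Also

$$|a_j^Th_i|=|(a_j-a_k)^Th_i|\le2\varphi_j\|h_i\| .$$

This proves the bounds on the two maxima. By (2) it also gives $1/U=O_P(\varepsilon^{-2})$.

For the upper bound on $U$, consider $x'=x_{opt}-L\varepsilon^2h_i$. By a), $x_{opt}^Th_i=O_P(1)$. So for large constant $L$,

$$\|x'\|^2\ge1-2L\varepsilon^2x_{opt}^Th_i+L^2\varepsilon^4\|h_i\|^2\ge1+L\varepsilon^2$$

with probability close to one. The cap $\{a\mid a^Tx'>1\}$ then has measure at least $cL^{(n-1)/2}/m$. Only a part of measure $O_P(1/m)$ is excluded by the conditioning in Lemma 3a). Hence this cap contains some $a_j$ with probability close to one. In that case $x'\notin X$ and $U<L\varepsilon^2$.

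c) In Lemma 3b) all $\sigma_i$ are now equal, and $\cos\psi\le\|w\|\le1$. So $(\lambda,\kappa)$ converges in law to $(\lambda^*,\kappa^*)$, where $\lambda^*$ is uniform on the standard simplex and independent of $\kappa^*$. This gives the bound on $1/y_i$. By Lemma 2, $\Theta_m$ converges in law to $\Theta=\min_{\kappa_i^*>0}\lambda_i^*/\kappa_i^*$. Given $\kappa^*$, the inequalities $\lambda_i^*>\theta(\kappa_i^*)_+$ define a simplex of relative volume $(1-\theta S)_+^{n-1}$. $\square$

We now condition on $v$ only, and introduce local coordinates

$$x=(1+\varepsilon^2\eta)\,v+\varepsilon u,\qquad u\perp v .$$

For a constant $L\ge1$ let $\mathcal D_L$ be the set where $\|u\|\le L$ and $|\eta|\le L$. Call restriction $j$ *near* if $\|a_j-v\|\le8L\varepsilon$, and *far* otherwise. Split $\phi(x)-\phi(v)=\phi_{near}+\phi_{far}$ accordingly.

**Lemma 9:** *In probability, $\Lambda^{-1}\phi_{far}\to\eta+\frac12\|u\|^2$ uniformly on $\mathcal D_L$, together with the first derivatives in $(u,\eta)$.*

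*Proof.* Write $a_j=t_jv+b_j$ with $b_j\perp v$, and put $\rho_j=\varepsilon/\|a_j-v\|$. Then

$$\frac{s_j(x)}{s_j(v)}=1-\alpha_j\eta-\beta_j^Tu,\qquad\alpha_j=\frac{\varepsilon^2t_j}{1-t_j},\quad\beta_j=\frac{\varepsilon b_j}{1-t_j},$$

with $|\alpha_j|\le2\rho_j^2$ and $\|\beta_j\|\le2\rho_j$. For far $j$ this ratio lies in $[\frac12,\frac32]$ on $\mathcal D_L$. Its negative logarithm equals

$$\alpha_j\eta+\beta_j^Tu+\tfrac12(\beta_j^Tu)^2+O(\rho_j^3),$$

and the first derivatives of the remainder are also $O(\rho_j^3)$.

All sums below run over the far indices. The density of $\|a_j-v\|$ at $d$ is $O(d^{n-2})$. Integration gives

$$E\sum\rho_j^2=O(\Lambda),\qquad E\sum\rho_j^3=o(\Lambda).$$

By symmetry $E\sum\beta_j=0$. Further,

$$E\sum\alpha_j=m\varepsilon^2E\Big[\frac{t_1}{1-t_1};\text{ far}\Big],\qquad E\sum\beta_j\beta_j^T=\frac{m\varepsilon^2}{n-1}E\Big[\frac{1+t_1}{1-t_1};\text{ far}\Big]I_{v^\perp}.$$

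The variable $(1-t_1)/2$ has the beta distribution with both parameters $(n-1)/2$. For $n\ge4$ this yields

$$E\frac{t_1}{1-t_1}=\frac1{n-3}=\frac1{n-1}\,E\frac{1+t_1}{1-t_1}. \tag{8}$$

For $n=3$, $t_1$ is uniform on $[-1,1]$, and the truncated versions of both outer terms of (8) equal $\frac12\ln m+O(1)$. In all cases, therefore,

$$E\sum\alpha_j\sim\Lambda,\qquad E\sum\beta_j\beta_j^T\sim\Lambda I_{v^\perp}.$$

The entries of $\sum\alpha_j$, $\sum\beta_j$ and $\sum\beta_j\beta_j^T$ have variance $O(E\sum\rho_j^2)=o(\Lambda^2)$. Chebyshev's inequality for these sums and Markov's inequality for the remainder complete the proof. $\square$

The two coefficients in (8) agree, so near $v$ the far restrictions together act like a multiple of $\|x\|^2$. The few near restrictions merely keep the point inside $X$. This leads to the projection.

**Theorem 10:** *Assume uni-RSM, $n\ge3$ fixed, $m\to\infty$, and $m\mu=\theta\gamma_c$ with $\theta>0$ fixed.*

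*a) If $\theta<1$, then $\|x(\mu)-q(\theta)\|=o_P(\varepsilon)$ and $v^Tx(\mu)-v^Tq(\theta)=o_P(\varepsilon^2)$.*

*b) If $\theta>1$, then $\Delta(\mu)/U\to\infty$ in probability.*

*Proof.* The points $x(\mu)$ and $q=q(\theta)$ minimize, over $X$, the convex functions

$$F(x)=\varepsilon^{-2}\big[\mu(\phi(x)-\phi(v))-v^T(x-v)\big]=\frac\theta\Lambda(\phi_{far}+\phi_{near})-\eta$$

and

$$Q(x)=\varepsilon^{-2}\big[\tfrac\theta2(\|x\|^2-1)-v^T(x-v)\big]=(\theta-1)\eta+\tfrac\theta2\|u\|^2+\tfrac\theta2\varepsilon^2\eta^2, \tag{9}$$

respectively. The number of near restrictions and $\max_j\rho_j$ are $O_P(1)$. So $\phi_{near}\ge-O_P(1)$ on $\mathcal D_L\cap\operatorname{Int}X$. For fixed $\delta>0$ we also have $\phi_{near}\le O_P(1)$ wherever $s_j(x)\ge\delta s_j(v)$ for all $j$. By Lemma 9, uniformly on $\mathcal D_L\cap\operatorname{Int}X$,

$$F\ge Q-o_P(1),\qquad\text{and}\qquad F\le Q+o_P(1)\ \text{ where all } s_j(x)\ge\delta s_j(v). \tag{10}$$

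On $X$ we have $\eta\le\eta^*:=(z-1)/\varepsilon^2=O_P(1)$.

a) By (9), for large $L$ the following hold with probability close to one:

$$\{x\in X\mid Q(x)\le1\}\subset\mathcal D_L,\qquad-L\le Q(q)\le Q(v)=0 .$$

Fix $0<\delta_0<1$. Put $\delta=\delta_0/(2L)$ and $x'=(1-\delta)q+\delta v$. Then $Q(x')\le Q(q)+\delta_0/2$, and the upper bound in (10) applies to $x'$.

Suppose that $Q(x(\mu))>Q(q)+\delta_0$. The segment from $x'$ to $x(\mu)$ then contains a point $x''$ with $Q(x'')=Q(q)+\delta_0$. This point lies in $\mathcal D_L$, and $F(x'')\le F(x')$ by convexity. By (10), this has probability tending to zero. We conclude that

$$Q(x(\mu))-Q(q)=o_P(1). \tag{11}$$

On $X$ we have $Q(x)-Q(q)\ge\frac\theta2\varepsilon^{-2}\|x-q\|^2$, which gives the first assertion. Both points have local coordinates $O_P(1)$, and their $u$-coordinates differ by $o_P(1)$. By (9) and (11), so do their $\eta$-coordinates.

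b) Fix $M$ and choose $L\ge M+1$ with $\frac\theta2L^2>(\theta-1)M+1$. Suppose that $\eta^*\le M$ and that $x(\mu)$ has $\eta\ge-M$. On the segment from $v$ to $x(\mu)$ we have $F\le0$ and $|\eta|\le M$. A point of this segment with $\|u\|=L$ would have $F\ge1-o_P(1)$. Up to an event of vanishing probability, therefore, $x(\mu)\in\mathcal D_L$, and

$$F(x(\mu))\ge-(\theta-1)M-o_P(1).$$

At the point $u=0$, $\eta=-(M+1)$, all slacks are at least $s_j(v)/2$ for large $m$. There (10) gives $F\le-(\theta-1)(M+1)+o_P(1)$, contradicting minimality. So the supposed event has vanishing probability. Since $M$ is arbitrary, $\Delta(\mu)/\varepsilon^2\to\infty$ in probability. Now use Lemma 8b). $\square$

**Theorem 11:** *Under the assumptions of Theorem 10, let $\tau_m$ be any deterministic sequence with $\tau_m/\mu\to\infty$ and $\tau_m/\varepsilon^2\to0$. Then*

$$\lim_{m\to\infty}P\big(\Delta(\mu)\le\tau_m\big)=\lim_{m\to\infty}P\big(\{j\mid s_j(x(\mu))\le\tau_m\}=B\big)=\Psi(\theta).$$

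*Proof.* First let $\theta<1$. We show that both events agree with $\{\Theta_m>\theta\}$ up to vanishing probability. Since $\Theta$ has no atoms, $|\theta/\Theta_m-1|\asymp_P1$.

We begin by evaluating $G$. The point $x_{opt}$ has local coordinates $(u^*,\eta^*)=O_P(1)$. The displacement $\varepsilon^2h_i$ changes the local coordinates by $(u_i,1)$, where $u_i=\varepsilon(h_i-v)=O_P(1)$. For large $L$, with probability close to one, $x_{opt}\in\mathcal D_L$ and all basic restrictions are near.

By Lemma 9, the far restrictions contribute $\Lambda(1+u_i^Tu^*+o_P(1))$ to $\varepsilon^2g^Th_i$. By Lemma 8b), the near nonbasic ones contribute $O_P(1)$. Since $x_{opt}^Th_i=z+u_i^Tu^*$, we obtain $\mu g^Th_i=\theta x_{opt}^Th_i+o_P(1)$. Hence

$$\mu G=\theta/\Theta_m+o_P(1).$$

*The case $\Theta_m>\theta$.* Lemma 1 gives $\Delta(\mu)=O_P(\mu)$. By (1), the basic slacks are at most $\Delta(\mu)/y_i=O_P(\mu)$. By (1) and Lemma 8b),

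$$\max_{j\in N}\Big|\frac{s_j(x(\mu))}{\bar s_j}-1\Big|\le\Delta(\mu)\max_{i,j}\frac{|a_j^Th_i|}{\bar s_j}=o_P(1).$$

So the nonbasic slacks are at least $\varepsilon^2/O_P(1)$. Both events occur, up to vanishing probability.

*The case $\Theta_m<\theta$.* Choose $i$ with $x_{opt}^Th_i=1/\Theta_m$. For $0\le t\le U/\varepsilon^2$ the point $x_{opt}-t\varepsilon^2h_i$ is feasible, and

$$Q(x_{opt})-Q(x_{opt}-t\varepsilon^2h_i)=t\Big(\frac\theta{\Theta_m}-1\Big)-\frac\theta2t^2\varepsilon^2\|h_i\|^2 .$$

By Lemma 8, $Q(x_{opt})-Q(q(\theta))$ is therefore bounded away from zero in probability. By (11), so is $Q(x_{opt})-Q(x(\mu))$. On the other hand, convexity and (1) give

$$Q(x_{opt})-Q(x(\mu))\le\varepsilon^{-2}(\theta x_{opt}-v)^T(x_{opt}-x(\mu))\le\Big(\frac\theta{\Theta_m}-1\Big)\frac{\Delta(\mu)}{\varepsilon^2}.$$

Thus $\Delta(\mu)\ge\varepsilon^2/O_P(1)$. Some basic slack is at least $\Delta(\mu)/z$. Both events fail, up to vanishing probability.

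Lemma 8c) now proves the theorem for $\theta<1$. For $\theta\ge1$, either event implies $\Delta(\mu)\le2\tau_m$ when $z\le2$. By monotonicity of $\Delta$, the upper limit of its probability is at most $\Psi(\theta')$ for every $\theta'<1$. Let $\theta'\uparrow1$. $\square$

**Remark:** The partition rule of [16] declares restriction $j$ active when its slack is at most its dual variable. On the central path this means $s_j\le\sqrt\mu$. For $n\ge6$ the choice $\tau_m=\sqrt\mu$ is admissible. At duality gap $\gamma$ the rule therefore succeeds with limiting probability $\Psi(\gamma/(n-3))$.

**Corollary 12:** *Assume uni-RSM, $n\ge3$ fixed and $m\to\infty$. Let $\Gamma=\sup\{m\mu\mid\Delta(\mu)<U\}$ be the duality gap at which the central path enters the safety region. Then*

$$\lim P(\Gamma>\theta\gamma_c)=0\quad(\theta>1),\qquad\liminf P(\Gamma\ge\theta\gamma_c)\ge\Psi(\theta)>0\quad(0<\theta<1).$$

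*In particular $\Gamma\asymp_P1$ for $n\ge4$, and $\Gamma\asymp_P1/\ln m$ for $n=3$.*

*Proof.* Combine Theorem 10b) and Theorem 11 with $U\asymp_P\varepsilon^2$, and use $\Psi(\theta)\to1$ for $\theta\to0$. $\square$

For $n\ge4$, Theorem 11 identifies $(n-3)\Theta$ as the limiting gap at which the basis is identified. We determine its order in high dimension.

**Theorem 13:** *For the limit variable $\Theta$ we have $(n-3)\Theta\asymp_Pn^{-1/2}$ as $n\to\infty$.*

*Proof.* The variable $S\Theta$ has the beta distribution with parameters $1$ and $n-1$, and $S=(1+\|\kappa^*\|_1)/2$. So it suffices to show that $\|\kappa^*\|_1\asymp_P\sqrt n$. Constants in this proof are absolute.

Put $d_k=(-1)^k\det(e_l:l\ne k)$ and $\Sigma=\sum_kd_k$. Then $\kappa^*=d/\Sigma$. The law of the $e_k$ is the independent uniform law weighted by $\Sigma^2$.

Under the unweighted law, replacing $e_k$ by $-e_k$ changes the sign of $d_k$ relative to all other entries. Given $(|d_k|)_k$, the variable $\Sigma^2$ is thus the square of a sum with independent random signs. It has mean $\|d\|_2^2$ and second moment at most $3\|d\|_2^4$. Under the weighted law this gives

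$$E\big[\|d\|_2^2/\Sigma^2\big]=1,\qquad E\big[\Sigma^2/\|d\|_2^2\big]\le3,$$

so $|\Sigma|\asymp_P\|d\|_2$.

The ratio $Y=\|d\|_1/\|d\|_2\le\sqrt n$ is a symmetric function of the $|d_k|$. It therefore has the same law under the weights $\Sigma^2$, $\|d\|_2^2$ and $d_1^2$. We use the last of these.

For $k\ne1$, condition on all vectors except $e_1$ and $e_k$. This shows that $|d_k/d_1|$ is distributed as $|\zeta'/\zeta|$, where $\zeta'$ and $\zeta$ are first coordinates of independent uniform unit vectors and the law of $\zeta$ is weighted by $\zeta^2$. Hence $E(d_k/d_1)^2=1$. Also $E\ln|d_k/d_1|\ge-C$, because $\sqrt n\,\zeta'$ has a uniformly bounded density and $E\zeta^2\le3/n$.

Concavity of the logarithm now gives

$$E\ln\frac{\|d\|_1}{|d_1|}\ge\ln n-C,\qquad E\ln\frac{\|d\|_2}{|d_1|}\le\tfrac12\ln n .$$

So the nonnegative variable $\ln(\sqrt n/Y)$ has bounded mean, and $Y\asymp_P\sqrt n$. $\square$

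By Theorems 11 and 13, a negative power of $n$ cannot be avoided in the condition for $\Delta(\mu)\le2n\mu$ in Theorem 7. We have not determined the best exponent.

## 6 Consequences for the Average Complexity of IPMs

We say that an IPM *follows the central path at rate $R(m)$* if its iterates $x_k\in\operatorname{Int}X$ and parameters $\mu_k$ satisfy

$$\mu_{k+1}\le\Big(1-\frac1{R(m)}\Big)\mu_k,\qquad s_j(x_k)\le2s_j(x(\mu_k))\quad\text{for all }j .$$

The second condition holds whenever $x_k$ is within distance $\frac12$ of $x(\mu_k)$ in the local norm of the barrier. The short-step logarithmic barrier method has these properties with $R(m)=O(\sqrt m)$. The recentred outer iterates of the long-step method have them with $R(m)=O(1)$ (see [7]). As in Algorithm II of [8], we apply the vertex-finding procedure to each iterate and stop when its output is optimal.

**Theorem 14:** *Take any RSM distribution, $n\ge4$ and $m\ge2n$. Let an IPM follow the central path at rate $R(m)$, starting with $m\mu_0\le C_0z$ for a constant $C_0\ge1$. The number $K$ of iterations needed to reach the safety region satisfies*

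$$E[K\mid\mathcal B]\le1+R(m)\,(\ln C_0+C\ln n),$$

*where $C$ is an absolute constant.*

*Proof.* By (1), $z-v^Tx_k\le2\Delta(\mu_k)$. By (6), $x_k$ is in the safety region as soon as $4Zm\mu_k<z$. Hence

$$K\le1+R(m)\,\big(\ln(4C_0Z)\big)_+. \tag{12}$$

Since $Z$ is tame, $E[(\ln Z)_+\mid\mathcal B]\le C\ln n$. $\square$

In the asymptotic setting of [8], the factor $\ln m$ does not reappear in the search for a starting point.

**Theorem 15:** *In uni-RSM with $n\ge4$ fixed and $m\to\infty$, the following procedure solves (P) exactly in $O(\sqrt m)$ iterations on average, Phase I included. Put $\gamma_0=1024n$.*

1) *Check that the eigenvalues of $\frac1m\sum_ja_ja_j^T$ lie in $[\frac1{2n},\frac2n]$ and that $\|\frac1m\sum_ja_j\|\le1/\gamma_0$. If not, use the Simplex-Method.*

2) *Apply $O(\ln\ln m)$ full Newton steps to $f(x)=\phi(x)/m-v^Tx/\gamma_0$, starting at the origin.*

3) *Run the short-step barrier method from $\mu_0=\gamma_0/m$, testing each iterate as above.*

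*Proof.* By Hoeffding's inequality, the check fails with probability $O(e^{-cm})$, where $c=c(n)>0$. The Simplex-Method needs $O(m^n)$ steps, so this case contributes $o(1)$.

Suppose that the check succeeds. Then $\|f''(0)^{-1}\|\le2n$, and $f''$ has Lipschitz constant at most $32/n$ on the ball $\|x\|\le\frac12$. The first Newton step has length at most $4n/\gamma_0=1/256$. The product of these three bounds is $\frac14$.

By the Newton–Kantorovich theorem [13, 12.6.2], the iterates stay in the ball of radius $1/128$. They converge to a zero of $f'$, with error at most $2^{-2^k}$ after $k$ steps. This zero is $x(\mu_0)$, and its dual variables show that (P) is bounded.

On this ball the local norm of $\phi$ is at most $2\sqrt m$ times the Euclidean norm. So $O(\ln\ln m)$ steps reach any prescribed constant distance from $x(\mu_0)$ in the local norm. Since $z\ge1$, the bound (12) applies to step 3) with $C_0=\gamma_0$ and $R(m)=O(\sqrt m)$. Taking expectations completes the proof. $\square$
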